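# Heisenberg-limited learning of an interacting bosonic network from a single site

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Bose–Hubbard Hamiltonian on an unknown graph can be learned at the Heisenberg limit by acting on one site only. We assume that there are at most $N$ sites, that the coefficients are bounded, and that the on-site interactions and a connecting set of couplings are bounded away from zero. No genericity assumption is made. Each experiment starts from the vacuum and uses a weak coherent state, phase shifts and a homodyne measurement on the accessible site. All coefficients are recovered, up to relabeling and rephasing of the hidden sites, with root mean squared error $\epsilon$ in total evolution time $2^{\mathrm{poly}(N)}/\epsilon$. For such experiments the prefactor cannot be made polynomial in $N$, and without interactions the task is impossible. We also treat a known bounded-degree graph that several accessible sites cut into pieces of bounded size. With beam splitters between nearby accessible sites, time $\mathcal O(\epsilon^{-1}\log N)$ then suffices. On a grid, this requires access to only an arbitrarily small constant fraction of the sites.

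## 1 Introduction

A Hamiltonian learning protocol is Heisenberg-limited if it reaches precision $\epsilon$ in total evolution time $\mathcal O(\epsilon^{-1})$. Huang, Tong, Fang and Su obtained this scaling for many-body spin systems [1]. Li, Tong, Ni, Gefen and Ying obtained it for the Bose–Hubbard model, using coherent states, linear optics and homodyne detection [2]. Later work covered more general bosonic Hamiltonians through engineered dissipation [3] and, for spins, replaced fast pulses by static fields [4].

These protocols act on every site. In [2], control is what separates the system into solvable clusters of one or two modes. A network of resonators, however, may be connected to the outside at only a few sites, which we call *ports*. The other sites cannot be driven, decoupled or measured, and even their number may be unknown.

Learning through a small subsystem has a long history. Couplings in certain spin networks of known topology can be reconstructed from a suitable gateway [5], and a controllable system is identifiable up to unitary equivalence [6]. Passive linear bosonic systems are identifiable at best up to a unitary mixing of their modes [7], which erases the graph.

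Two recent results are closest to ours. Chen, Cotler and Huang [8] learn generic translation- and rotation-invariant spin Hamiltonians from one site of a thermal state, at cost $\mathrm{poly}(1/\epsilon)$. They name Heisenberg scaling and bosonic systems as open directions. Liu et al. [9] reach the Heisenberg limit efficiently with one measured qubit, but their control pulses act on all qubits.

Can one port determine an entire interacting bosonic network, and can it do so at the Heisenberg limit? We show that it can, for every connected Bose–Hubbard Hamiltonian with nonzero on-site interactions. The cost depends only on $\epsilon$, a bound on the number of sites, and bounds on the interactions and connecting couplings. It does not deteriorate near degenerate spectra, near graph symmetries, or in the presence of normal modes that vanish at the port. The protocol needs no ancilla and no squeezing.

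The proof has two parts. First, two finite-dimensional systems that a probe cannot tell apart within time $T$ are related by an intertwining operator with error $\mathcal O(1/T)$. Second, for Bose–Hubbard Hamiltonians, such an operator forces the coefficients to agree to the same order, site by site. The second part uses the interaction to identify the sites. Nonlinearity is also known to help in inverse problems for wave equations [10], but the effect here is quantum: the corresponding statement for classical nonlinear waves is false.

## 2 Results

We consider Hamiltonians on a set $V$ of at most $N$ sites,

$$
H=\sum_{i,j\in V}h_{ij}b_i^\dagger b_j+\sum_{i\in V}\frac{\xi_i}{2}n_i(n_i-1), \tag{1}
$$

where $n_i=b_i^\dagger b_i$, the $\xi_i$ are real, and $h$ is Hermitian with diagonal entries $\omega_i=h_{ii}$. A fixed set $P\subseteq V$ of ports contains the site $0$. The other sites are *hidden*. The main case is $P=\{0\}$. We allow further ports for use in Section 2.4.

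For $0<\kappa\le1$, let $\mathcal C(N,\kappa)$ be the class of Hamiltonians (1) such that

- $|h_{ij}|\le1$ and $\kappa\le|\xi_i|\le1$ for all $i,j$;
- every site is joined to a port by a path whose edges satisfy $|h_{ij}|\ge\kappa$.

The learner knows $N$, $\kappa$ and $P$. It knows neither $|V|$ nor the graph.

An experiment prepares a coherent state $|\alpha\rangle$ on site $0$, with all other sites in the vacuum. The system evolves under $H$, interrupted by phase shifts on site $0$, and site $0$ is then measured by homodyne detection. If there are other ports, we also allow beam splitters between them and site $0$.

Relabeling the hidden sites or changing their phases has no effect on such experiments. We therefore measure the error by

$$
\operatorname{dist}(H,H')=\min_{\pi,z}\ \max_{i,j}\ \max\left\{|\xi_i-\xi'_{\pi(i)}|,\ |h_{ij}-\bar z_iz_jh'_{\pi(i)\pi(j)}|\right\}.
$$

Here $\pi:V\to V'$ runs over bijections that fix each port, and the $z_i$ are phases that equal $1$ on the ports. If $|V|\ne|V'|$, we set $\operatorname{dist}(H,H')=2$. This is a pseudometric bounded by $2$.

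**Theorem 1.** *Let $N\ge2$ and $0<\kappa\le1$. There is $\Lambda\le(2/\kappa)^{\mathrm{poly}(N)}$ such that, for all $\epsilon,\eta\in(0,1]$, an adaptive protocol returns an estimate $\hat H$ satisfying*

$$
\mathbb E[\operatorname{dist}(\hat H,H)^2]\le\epsilon^2,\qquad \Pr[\operatorname{dist}(\hat H,H)>\epsilon]\le\eta
$$

*for every $H\in\mathcal C(N,\kappa)$. Moreover:*

1. *The total evolution time is at most $\Lambda\epsilon^{-1}\log(2/\eta)$.*
2. *At most $\Lambda\log^2(2/(\epsilon\eta))$ experiments are used.*
3. *Every experiment has $|\alpha|\le1$. Pulses occur at multiples of a time step $1/\mathrm{poly}(N)$ that does not depend on $\epsilon$.*
4. *The guarantees persist under preparation and measurement error channels whose diamond-norm distances from the identity sum to at most $1/\Lambda$.*

The interactions are essential. If the hidden sites have $\xi_i=0$, any unitary mixing of the hidden modes leaves all statistics at the port unchanged.

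Quantum fluctuations are also essential. Attach two identical sites to the port, each with coupling $g$ and interaction $\xi$. Classical amplitudes on these sites that start at zero remain equal. They act on the port exactly like one site with coupling $\sqrt2g$ and interaction $\xi/2$. Theorem 1 distinguishes these two networks.

The next three subsections describe the protocol and the ideas behind it.

### 2.1 Measuring return amplitudes

Set $G_0=n_0$, and $G_p=b_0^\dagger b_p+b_p^\dagger b_0$ for $p\in P\setminus\{0\}$. For a time step $\tau$, our elementary steps are

$$
U_*=e^{-i\tau H},\qquad U_p=e^{-i\tau H}e^{-i\tau G_p}\quad(p\in P). \tag{2}
$$

A *word* $w$ is a finite sequence of these letters. We write $|w|$ for its length and $U_w$ for the corresponding product, so that $U_{vw}=U_vU_w$. With one port, a word just specifies whether to apply a fixed phase shift before each time step.

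Let $\psi_\ell$ be the state with $\ell$ photons on site $0$ and none elsewhere. The data we use are the return amplitudes

$$
f^H_\ell(w)=\langle\psi_\ell|U_w|\psi_\ell\rangle .
$$

We never prepare $\psi_\ell$. It is a component of a weak coherent state, whose vacuum component provides a phase reference. Appendix C extracts $f_\ell^H(w)$ from a bounded function of the homodyne outcome. We only need $\ell\in\{1,2,L\}$ for one value $L=\mathcal O(N^3\log N)$.

### 2.2 Locating the hidden sites

The port couples to the collective mode $c=\sum_{j\ne0}u_jb_j$, where $u_j=h_{0j}$. Let $H_R$ be the Hamiltonian of the sites other than $0$. The recursion $X_1=c$, $X_{r+1}=r^{-1}[X_r,[c,H_R]]$ gives

$$
X_r=\sum_j\xi_j^{\,r-1}u_j^{\,r}\,b_j^{\,r}. \tag{3}
$$

Thus $X_r^\dagger$ places $r$ photons on the *same* site, in superposition over the sites. A highly occupied site can be told apart from all others, even when the graph is symmetric, and it can then play the role of a new port.

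Appendix A uses this to match two networks one site at a time. The procedure resembles vertex individualization in graph isomorphism algorithms. It occurs only in the analysis and is not carried out in the experiment.

### 2.3 Reaching the Heisenberg limit

Combining this matching with Lemma 4 in Section 4 gives the central estimate, Proposition 6. Any two Hamiltonians in $\mathcal C(N,\kappa)$ at distance $\delta$ have return amplitudes that differ by a constant on some word of length $\mathcal O(1/\delta)$. Both constants depend only on $N$ and $\kappa$.

Given an estimate with error $\delta$, we cover the remaining possibilities by a net whose size is bounded independently of $\delta$. We measure one separating amplitude for each well-separated pair in the net, and select a candidate consistent with the results. This halves the error in time $\mathcal O(1/\delta)$. The stages are combined as in robust phase estimation [11], with failure probabilities allocated as in [2] to control the mean squared error.

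### 2.4 Learning a large lattice from sparse ports

When the ports cut the graph into small pieces, we can isolate the pieces with the random phase shifts of [2] and learn them in parallel.

**Theorem 2.** *Let $H$ be of the form (1) on a known connected graph with $N\ge2$ sites and maximum degree $\Delta$. Assume $|\omega_i|\le1$, $\kappa\le|\xi_i|\le1$, and $\kappa\le|h_{ij}|\le1$ on every edge. Suppose that deleting the ports leaves components of at most $s$ sites.*

*For $\epsilon,\eta\in(0,1]$, there is a protocol that achieves $\operatorname{dist}(\hat H,H)\le\epsilon$ with probability at least $1-\eta$ in total evolution time*

$$
C(s,\Delta,\kappa)\,\epsilon^{-1}\log(N/\eta).
$$

*Its experiments start from the vacuum and act only on ports. They use coherent states, phase shifts, homodyne measurements, and beam splitters between ports at distance at most $s+1$.*

On a $d$-dimensional grid, take as ports the sites with some coordinate divisible by $r$. They form a fraction at most $d/r$ of the sites, and $s\le r^d$. The factor $\log N$ comes from requiring all coefficients to be accurate simultaneously. As in [2], the rate of the decoupling pulses in Theorem 2 depends on $N$ and on the target accuracy.

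### 2.5 Lower bounds

**Theorem 3.** *Consider adaptive single-port protocols whose experiments start from a coherent state with $|\alpha|\le1$ at the port and vacuum elsewhere, apply arbitrary phase shifts at the port, and end with an arbitrary measurement of the port. Suppose that such a protocol has total evolution time at most $T$ and achieves error $\epsilon\le1/3$ with probability at least $2/3$ on $\mathcal C(N,1)$. Then $T=\Omega(1/\epsilon)$. If $\epsilon\le1/(3N)$ and $N$ is large, then also $T\ge N^{aN}$, for an absolute constant $a>0$.*

The dependence on $\epsilon$ in Theorem 1 is therefore optimal, and no bound $\mathrm{poly}(N)/\epsilon$ holds for these experiments. The second bound uses the graphs of Cai, Fürer and Immerman [12]. It adapts Smith's observation that walks of a bounded number of interacting bosons cannot distinguish all graphs [13].

## 3 Discussion

For a Bose–Hubbard Hamiltonian, access to every site is not needed for identifiability or for the Heisenberg limit. What additional ports provide is a better dependence on the system size, as Theorems 2 and 3 show.

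Our result concerns evolution time and the number of experiments. The separating words are found by exhaustive search, and we make no claim of computational efficiency. The constants are large, and the tolerated preparation and measurement error decreases rapidly with $N$. We also assume lossless evolution and a reset to the vacuum between experiments.

Several questions remain. The hard instances in Theorem 3 are highly structured, so a polynomial-time protocol may exist for natural random networks. Our upper bound uses the sector with $\mathcal O(N^3\log N)$ photons, while Appendix E shows that $\Omega(N)$ photons can be necessary. Finally, Lemma 4 is not specific to bosons. It reduces Heisenberg-limited learning through a probe to an algebraic question about approximate intertwiners, which can be asked for other models.

## 4 Methods

### 4.1 From indistinguishability to an approximate intertwiner

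Let $(U_s)$ and $(U'_s)$ be unitaries indexed by the same finite alphabet, on two spaces of dimension at most $D$. For unit vectors $\psi,\psi'$, write $f(w)=\langle\psi|U_w|\psi\rangle$ and $f'(w)=\langle\psi'|U'_w|\psi'\rangle$. The empty word is included.

**Lemma 4.** *Let $T\ge1$. Suppose that $|f(w)-f'(w)|\le2^{-13}D^{-3}$ whenever $|w|\le120D^2T$. Then there is an operator $W$ with $\|W\|\le1$ such that*

$$
\|W\psi-\psi'\|\le\frac12,\qquad \|U'_sW-WU_s\|\le\frac{400D^2}{T}\quad\text{for every }s .
$$

The hypothesis asks only for constant accuracy, while the conclusion has error $1/T$. No controllability or spectral gap is assumed. The last step of the proof uses the stability of exponential weights, familiar from the exponential mechanism [14].

*Proof.* Write $x_w=U_w\psi$ and $x'_w=U'_w\psi'$.

**Step 1: inner products.** Inverse evolutions are not available, so we express them through positive powers. The construction is in the spirit of Halász's lemma in the theory of power sums.

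Fix a word $v$. Let $\lambda_1,\dots,\lambda_{2D}$ list all eigenvalues of $U_v$ and $U'_v$, with repetitions if necessary. Put $\rho=2D/(2D+1)$ and

$$
Q(z)=\prod_{i=1}^{2D}\frac{1-\bar\lambda_iz}{1-\rho\bar\lambda_iz}=1+\sum_{r\ge1}a_rz^r,\qquad |z|<\rho^{-1}.
$$

On the circle $|z|=\rho^{-1/2}$, each factor has modulus $\rho^{-1/2}$. Parseval's identity gives $\sum_r|a_r|^2\rho^{-r}\le\rho^{-2D}\le e$. By Cauchy–Schwarz, for every integer $R\ge0$,

$$
\sum_{r>R}|a_r|\le3\sqrt D\,e^{-R/(6D)} .
$$

Since $Q(U_v)=0$, we have $U_v^\dagger=-\sum_{r\ge1}a_rU_v^{r-1}$. Hence

$$
\langle x_v,x_w\rangle=-\sum_{r\ge1}a_rf(v^{r-1}w),
$$

and the same identity holds for the primed system. Split the sum at $R=120D^2$. For $|v|,|w|\le T$ we obtain

$$
|\langle x_v,x_w\rangle-\langle x'_v,x'_w\rangle|\le3\cdot2^{-13}D^{-5/2}+6\sqrt D\,e^{-20D}\le2^{-10}D^{-2}. \tag{4}
$$

**Step 2: a map with constant error.** The vectors $x_w\oplus x'_w$ with $|w|\le T$ span a space of dimension $q\le2D$. Choose $q$ of them of maximal volume. By Cramer's rule, each of the others is a combination of these with coefficients of modulus at most $1$.

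Let $X$ and $X'$ be the matrices whose columns are the two components of the chosen vectors. Take polar decompositions $X=J|X|$ and $X'=J'|X'|$, and set $W_0=J'J^\dagger$. Then $\|W_0\|\le1$ and $W_0X=J'|X|$. For positive semidefinite matrices, $\|\sqrt A-\sqrt B\|\le\|A-B\|^{1/2}$ [15, Theorem X.1.1]. With (4), this gives $\|W_0X-X'\|\le\sqrt q/(32D)$. Therefore

$$
\|W_0x_w-x'_w\|\le\frac{q}{32D}\le\frac1{16}\qquad(|w|\le T).
$$

**Step 3: averaging.** On the operator-norm unit ball $\mathcal B$ of maps between the two spaces, define

$$
\Phi(Y)=\sup_w\left(\|Yx_w-x'_w\|-\frac{2|w|}{T}\right).
$$

This function is $1$-Lipschitz and satisfies $\|Y\psi-\psi'\|\le\Phi(Y)\le2$. Words longer than $T$ contribute negative values, so $\Phi(W_0)\le1/16$.

The map $\Gamma_s(Y)=U_s'^\dagger YU_s$ preserves $\mathcal B$ and Lebesgue measure. Since $\|\Gamma_s(Y)x_w-x'_w\|=\|Yx_{sw}-x'_{sw}\|$, we have

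$$
\Phi(\Gamma_sY)\le\Phi(Y)+2/T. \tag{5}
$$

Let $\varphi$ be the probability density on $\mathcal B$ proportional to $e^{-\beta\Phi}$, where $\beta=100D^2$. Define

$$
W=\int_{\mathcal B}Y\varphi(Y)\,dY .
$$

By (5), $\varphi\circ\Gamma_s\ge e^{-2\beta/T}\varphi$. Both $\varphi\circ\Gamma_s$ and $\varphi$ are probability densities, so their $L^1$ distance is at most $4\beta/T$. Their means are $\Gamma_s^{-1}W$ and $W$. This proves $\|U'_sW-WU_s\|\le4\beta/T$.

Finally, $\Phi\le1/8$ on the set $\frac{31}{32}W_0+\frac1{32}\mathcal B$, which occupies a fraction at least $32^{-2D^2}$ of $\mathcal B$. Thus

$$
\Pr_\varphi[\Phi\ge1/4]\le32^{2D^2}e^{-\beta/8}\le\frac18 .
$$

It follows that $\|W\psi-\psi'\|\le\mathbb E_\varphi\Phi\le\frac14+\frac28=\frac12$. ∎

## Appendix A. Matching two networks one site at a time

In Appendices A–C, $x\lesssim y$ means $x\le(2/\kappa)^{q(N)}y$ for a universal polynomial $q$. We write $x\approx y$ if $|x-y|\lesssim\delta$, and read this entrywise for matrices. We call $\delta$ *small* if $\delta\le(2/\kappa)^{-q(N)}$ for a sufficiently large universal polynomial $q$.

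A *network* consists of a set $R$ of at most $N$ sites, a Hamiltonian $H$ of the form (1) on $R$, and a finite list of *inputs* $c_a=\sum_{j\in R}u^a_jb_j$. All coefficients have modulus at most $1$, and $|\xi_j|\ge\kappa$. The network is *connected* if every site can be reached, along edges with $|h_{ij}|\ge\kappa$, from a site $i$ with $\max_a|u^a_i|\ge\kappa$.

For a site $j$, write

$$
H=E_j(n_j)+\tilde H+b_j^\dagger c_{\rm new}+c_{\rm new}^\dagger b_j,\qquad c_a=u^a_jb_j+\tilde c_a, \tag{6}
$$

where $E_j(r)=\omega_jr+\xi_jr(r-1)/2$ and $c_{\rm new}=\sum_{i\ne j}h_{ji}b_i$. *Removing* $j$ gives the network on $R\setminus\{j\}$ with Hamiltonian $\tilde H$ and inputs $(\tilde c_a)_a$ and $c_{\rm new}$. This preserves connectedness, since a path through $j$ can be started just after $j$.

We fix parameters as follows. Let $\theta=1/(14N)$, and let $k$ be the least integer with $(1+\theta)^k\ge20N/\theta$. Then $2\le k=\mathcal O(N\log N)$. For $0\le t<N$, set

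$$
m_t=7k(N-t),\qquad \gamma_t=\frac12\left(\frac{\kappa^{3m_0}}{2N}\right)^t .
$$

Note that $1/\gamma_t\lesssim1$. By *box $m$* we mean the set of Fock states with at most $m$ photons on each site. We write $\Omega$ for the vacuum.

Consider two networks with equally many inputs, the second denoted by primes. A *$(t,\delta)$-matching* is a matrix $W(\nu',\nu)$, indexed by their Fock states, with the following properties:

- all entries have modulus at most $1$, and $|W(\Omega',\Omega)|\ge\gamma_t$;
- for each generator $A\in\{H,c_a,c_a^\dagger\}$, the entries of $A'W-WA$ between states in box $m_t$ have modulus at most $\delta$.

These products are well defined, because each row and column of a generator has finitely many nonzero entries.

**Lemma 5.** *Let $0\le t\le N-2$, and let $\delta$ be small. Suppose that two connected networks, not both empty, have a $(t,\delta)$-matching. Then both are nonempty, and there are sites $j,j'$ such that, after a change of phase of $j'$,*

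$$
\omega_j\approx\omega'_{j'},\qquad\xi_j\approx\xi'_{j'},\qquad u^a_j\approx u'^a_{j'}\quad\text{for all }a.
$$

*The networks obtained by removing $j$ and $j'$ have a $(t+1,\delta')$-matching with $\delta'\lesssim\delta$. The implied constants do not depend on $t$.*

*Proof.* The matrix $W^\dagger$ is a matching with the roles of the networks exchanged, so we may assume that $R'$ is nonempty. Put

$$
m=m_t,\qquad M=m-5k,\qquad \tilde m=m_{t+1}=m-7k .
$$

By connectedness, some primed input has a coefficient of modulus at least $\kappa$. Denote it by $c'=\sum_i u'_ib_i$, and its unprimed counterpart by $c=\sum_i u_ib_i$.

**Step 1: commutators.** We have

$$
[c,H]=\sum_{i,l}u_ih_{il}b_l+\sum_iu_i\xi_ib_i^\dagger b_i^2,\qquad [b^r,b^\dagger b^2]=rb^{r+1}.
$$

By induction, the operators $X_1=c$ and $X_{r+1}=r^{-1}[X_r,[c,H]]$ are given by (3). They are noncommutative polynomials in $c$ and $H$, of degree $2r-1$, with at most $4^r$ monomials whose coefficients have modulus at most $1$. The polynomials are the same in both networks.

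For generators $A_1,\dots,A_r$,

$$
A'_1\cdots A'_rW-WA_1\cdots A_r=\sum_{i=1}^rA'_1\cdots A'_{i-1}(A'_iW-WA_i)A_{i+1}\cdots A_r. \tag{7}
$$

A generator changes each occupation number by at most one. Its absolute row and column sums in box $m_0$ are at most $\mathrm{poly}(N)$. For $r\le2m_0$, an entry of (7) is therefore $\lesssim\delta$ whenever all intermediate states lie in box $m$.

The operator $Z=[X_k,X_k^\dagger]$ is diagonal in the Fock basis, with eigenvalues

$$
Z(\nu)=\sum_iz_i\,g(\nu_i),\qquad z_i=|\xi_i|^{2k-2}|u_i|^{2k},
$$

where, in terms of falling factorials $(x)_k$,

$$
g(r)=(r+k)_k-(r)_k=k\sum_{x=r}^{r+k-1}(x)_{k-1}.
$$

Since $Z$ has degree less than $4k$, equation (7) gives

$$
|W(\nu',\nu)|\,|Z(\nu)-Z'(\nu')|\lesssim\delta\qquad\text{in box }m-4k. \tag{8}
$$

The function $g$ is increasing, and $g(0)=k!$. From $(x+1)_{k-1}\ge\bigl(1+\frac{k-1}{x+1}\bigr)(x)_{k-1}$ we get

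$$
g(r+1)\ge\Bigl(1+\frac{k-1}{r+k}\Bigr)g(r)\ge(1+\theta)g(r)\qquad(r+k\le m_0). \tag{9}
$$

**Step 2: choosing the sites.** Choose $j'$ to maximize $z'_{j'}$, and call the maximum $\zeta$. Then $\zeta\ge\kappa^{4k}$, and hence $|u'_{j'}|\ge\kappa^2$. The vacuum entry of (8) gives $\sum_iz_i\approx\sum_iz'_i$. Both sums are therefore at most $2N\zeta$.

Let $M_i$ denote the state with $M$ photons on site $i$ and none elsewhere. Consider the $(M_{j'},\Omega)$ entry of $X_M'^\dagger W-WX_M^\dagger$. Every intermediate state in (7) has at most $M$ photons in total, so this entry is $\lesssim\delta$. Dividing by $\sqrt{M!}$ gives

$$
(\xi'_{j'})^{M-1}(\bar u'_{j'})^M\,W(\Omega',\Omega)\approx\sum_{i\in R}\xi_i^{M-1}\bar u_i^M\,W(M_{j'},M_i).
$$

The left side has modulus at least $\kappa^{3M}\gamma_t$. Thus $R$ is nonempty, and some $j\in R$ satisfies

$$
|W(M_{j'},M_j)|\ge\gamma_{t+1}. \tag{10}
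$$

**Step 3: the large occupation number is preserved.** Call a Fock state *marked at level $r$* if site $j$ holds $r\in\{M-1,\dots,M+2\}$ photons and every other site holds at most $\tilde m+1$. In the primed network, use $j'$ in place of $j$. All marked states lie in box $m-4k$.

We have $(M-1)-(\tilde m+1)\ge k$. By (9), in either network, the sites other than the marked one contribute to the eigenvalue of $Z$ a nonnegative amount at most

$$
2N\zeta\,g(\tilde m+1)\le2N\zeta(1+\theta)^{-k}g(M-1)\le\frac{\theta}{10}\zeta\,g(M-1).
$$

Equations (8) and (10) give $Z(M_j)\approx Z'(M_{j'})$. Hence $|z_j-\zeta|\le\theta\zeta/5$. In both networks, a state marked at level $r$ therefore has eigenvalue in

$$
\bigl[(1-\theta/5)\,\zeta g(r),\ (1+3\theta/10)\,\zeta g(r)\bigr].
$$

By (9), the intervals for different levels are separated by at least $\theta\zeta/4$. Another use of (8) yields

$$
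W(\nu',\nu)\approx0\quad\text{if $\nu$ and $\nu'$ are marked at different levels.} \tag{11}
$$

**Step 4: removing the sites.** Let $B_r$ be the block of $W$ in which both $j$ and $j'$ hold $r$ photons. Insert (6) into the matching relations. Take the blocks in which $j$ and $j'$ each hold $M$ or $M+1$ photons, and discard the terms controlled by (11). After dividing by $\sqrt{M+1}$ where appropriate, we obtain the following relations in box $\tilde m$.

The off-diagonal blocks for $c_a$ and $c_a^\dagger$ give

$$
u'^a_{j'}B_{M+1}\approx u^a_jB_M,\qquad \bar u'^a_{j'}B_M\approx\bar u^a_jB_{M+1}. \tag{12}
$$

Their diagonal blocks give

$$
\tilde c'_aB_M\approx B_M\tilde c_a,\qquad \tilde c_a'^\dagger B_M\approx B_M\tilde c_a^\dagger. \tag{13}
$$

The diagonal blocks for $H$ give

$$
(E'_{j'}(r)+\tilde H')B_r\approx B_r(E_j(r)+\tilde H),\qquad r=M,M+1. \tag{14}
$$

Its off-diagonal blocks give

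$$
c'_{\rm new}B_M\approx B_{M+1}c_{\rm new},\qquad c_{\rm new}'^\dagger B_{M+1}\approx B_Mc_{\rm new}^\dagger. \tag{15}
$$

Apply (12) to the chosen input and eliminate $B_{M+1}$. This gives $|u'_{j'}|^2B_M\approx|u_j|^2B_M$. By (10) and $|u'_{j'}|\ge\kappa^2$, we conclude that $|u_j|\approx|u'_{j'}|$.

Change the phase of $j'$ so that $u_j\approx u'_{j'}$. This conjugates the primed generators by some $e^{i\phi n_{j'}}$ and multiplies $W$ on the left by the same operator. All the relations above hold for the transformed objects.

Now (12) for the chosen input gives $B_{M+1}\approx B_M$. Its vacuum entry for the other inputs gives $u^a_j\approx u'^a_{j'}$. The vacuum entries of (14) give $E_j(r)\approx E'_{j'}(r)$ for $r=M,M+1$. Since $E_j(r)/r=\omega_j+\xi_j(r-1)/2$, we get $\omega_j\approx\omega'_{j'}$ and $\xi_j\approx\xi'_{j'}$.

Only entries of $B_{M+1}$ in box $\tilde m$ occur in (15), so we may replace $B_{M+1}$ by $B_M$ there. Equations (10) and (13)–(15) then show that $B_M$ is the required matching. ∎

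## Appendix B. Separating two Hamiltonians

Set

$$
L=Nm_0=\mathcal O(N^3\log N),\qquad \tau=\frac1{2L^2},\qquad D=(L+1)^N,\qquad \mu=2^{-13}D^{-3}.
$$

Each sector with $\ell\le L$ photons has dimension at most $D$ and is invariant under the steps (2). On such a sector, $\|H\|\le NL+L^2/2\le1/\tau$ and $\|G_p\|\le1/\tau$. The same estimate for a difference of Hamiltonians, together with Duhamel's formula, gives

$$
|f^H_\ell(w)-f^{H'}_\ell(w)|\le|w|\operatorname{dist}(H,H'). \tag{16}
$$

If the numbers of sites differ, (16) is immediate. We now prove a converse.

**Proposition 6.** *There is $\Lambda_1\ge1$ with $\Lambda_1\lesssim1$ such that the following holds. If $H,H'\in\mathcal C(N,\kappa)$ have positive distance, then there are $\ell\in\{1,2,L\}$ and a word $w$ with*

$$
|w|\le\frac{\Lambda_1}{\operatorname{dist}(H,H')},\qquad |f^H_\ell(w)-f^{H'}_\ell(w)|>\mu .
$$

*Proof.* Let $T\ge1$ and $\delta=1/T$. Suppose that the amplitudes agree within $\mu$ in all three sectors for $|w|\le120D^2T$. It suffices to show that $\operatorname{dist}(H,H')\lesssim\delta$. Since the distance is at most $2$, we may assume that $\delta$ is small.

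**Passing to the generators.** In each of the three sectors, Lemma 4 gives a contraction $W_\ell$ with $|\langle\psi'_\ell|W_\ell|\psi_\ell\rangle|\ge1/2$. It intertwines the steps (2) with error $\lesssim\delta$, and therefore also $e^{-i\tau G_p}=U_*^\dagger U_p$.

For real $x,y$ with $|x|,|y|\le1/\tau$, we have $|e^{-i\tau x}-e^{-i\tau y}|\ge\tau|x-y|/2$. Expanding in eigenbases and using the Hilbert–Schmidt norm gives

$$
\|A'W_\ell-W_\ell A\|\lesssim\delta\qquad\text{for }A=H\text{ and }A=G_p. \tag{17}
$$

Taking $A=n_0$ shows that the entries of $W_\ell$ between different occupations of site $0$ are $\lesssim\delta$. We discard such entries below.

**Site $0$.** Let $R=V\setminus\{0\}$, and write

$$
H=E_0(n_0)+H_R+b_0^\dagger c_0+c_0^\dagger b_0,\qquad c_0=\sum_{j\in R}h_{0j}b_j .
$$

The $(\psi'_\ell,\psi_\ell)$ entry of (17) gives $E_0(\ell)\approx E'_0(\ell)$ for $\ell=1,2$. Hence $\omega_0\approx\omega'_0$ and $\xi_0\approx\xi'_0$. In particular, $E_0(r)\approx E'_0(r)$ for all $r\le L$.

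**The other sites.** Regard $R$ as a network with Hamiltonian $H_R$ and inputs $c_0$ and $c_p=b_p$ for $p\in P\setminus\{0\}$. It is connected. For Fock states of $R$ and $R'$ with the same photon number $|\nu|=|\nu'|\le L$, define

$$
W(\nu',\nu)=\langle L-|\nu'|,\nu'|\,W_L\,|L-|\nu|,\nu\rangle,
$$

where the first label is the occupation of site $0$. Set all other entries to zero. States in box $m_0$ have fewer than $L$ photons.

The blocks of (17) for $H$ with equal occupations of site $0$ give $H'_RW\approx WH_R$ in box $m_0$. The blocks with occupations $r$ and $r+1$, divided by $\sqrt{r+1}$, give $c'_0W\approx Wc_0$ and $c_0'^\dagger W\approx Wc_0^\dagger$. The same blocks for $G_p$ give the relations for $c_p$ and $c_p^\dagger$. All other entries of these relations vanish by photon number counting. Thus $W$ is a $(0,\delta_0)$-matching with $\delta_0\lesssim\delta$.

Apply Lemma 5 until both networks are empty. This takes at most $N-1$ steps, so the accumulated factor is still $(2/\kappa)^{\mathrm{poly}(N)}$. We obtain a bijection of the sites and a choice of phases under which the on-site coefficients and the original inputs agree up to $\lesssim\delta$. The couplings agree as well: if $i$ is removed before $j$, then $h_{ij}$ is an input coefficient when $j$ is removed.

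Agreement of the inputs $b_p$ forces the bijection to fix each port $p$, with a phase within $\lesssim\delta$ of $1$. Replacing these phases by $1$ gives $\operatorname{dist}(H,H')\lesssim\delta$. ∎

## Appendix C. The learning protocol

### C.1 Estimating one amplitude

**Lemma 7.** *Let $1\le\ell\le L$, and let $w$ be a word. The amplitude $f^H_\ell(w)$ can be estimated within $\mu/8$, with failure probability at most $\eta$, from $\lesssim\log(2/\eta)$ experiments of duration $\tau|w|$. This remains true if the preparation and measurement error is small.*

*Proof.* Let $0<\alpha\le1$ and draw $\phi$ uniformly from $[0,2\pi]$. Prepare $|\alpha e^{i\phi}\rangle$ on site $0$, apply $U_w$, and measure $\hat x=(b_0+b_0^\dagger)/\sqrt2$. For the outcome $x$, record $Y=e^{ix-i\ell\phi}$. Averaging over $\phi$ gives

$$
\mathbb EY=e^{-\alpha^2}\sum_{r\ge0}\frac{\alpha^{2r+\ell}}{\sqrt{r!(r+\ell)!}}\,\langle\psi_r|U_w^\dagger e^{i\hat x}U_w|\psi_{r+\ell}\rangle .
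$$

The unitary $U_w$ fixes the vacuum and conserves photon number, and

$$
\langle0|e^{i\hat x}|\ell\rangle=e^{-1/4}(i/\sqrt2)^\ell/\sqrt{\ell!}.
$$

Set $a_\ell=e^{-1/4}(i/\sqrt2)^\ell/\ell!$. Separating the term $r=0$ gives

$$
\left|e^{\alpha^2}\alpha^{-\ell}\,\mathbb EY-a_\ell f^H_\ell(w)\right|\le e^{\alpha^2}-1\le2\alpha^2 .
$$

Choose $\alpha^2=\mu|a_\ell|/64$. The variable $e^{\alpha^2}\alpha^{-\ell}Y/a_\ell$ has modulus $\lesssim1$ and estimates $f^H_\ell(w)$ with bias at most $\mu/32$. Because it is bounded, a small preparation and measurement error adds at most $\mu/32$ to the bias. Hoeffding's inequality for its real and imaginary parts completes the proof. ∎

### C.2 Proof of Theorem 1

Put $\delta_s=2^{1-s}$ and $\rho=\mu/(32\Lambda_1)$. Let $S$ be the least integer with $\delta_S\le\epsilon/4$. Start from any $\hat H_0\in\mathcal C(N,\kappa)$. For $s=0,\dots,S-1$, do the following.

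1. Choose a maximal $\rho\delta_s$-separated subset $\mathcal N_s$ of the ball of radius $\delta_s$ around $\hat H_s$ in $\mathcal C(N,\kappa)$.
2. For each pair in $\mathcal N_s$ at distance at least $\delta_s/4$, choose a test $(\ell,w)$ from Proposition 6.
3. Estimate $f^H_\ell(w)$ within $\mu/8$ for all these tests, with total failure probability at most $\eta\,8^{s-S}$.
4. Let $\hat H_{s+1}$ be an element of $\mathcal N_s$ whose amplitudes are within $\mu/4$ of all the estimates. If there is none, set $\hat H_{s+1}=\hat H_s$.

The output is $\hat H=\hat H_S$.

**Error.** Initially $\operatorname{dist}(\hat H_0,H)\le2=\delta_0$. Suppose that $\operatorname{dist}(\hat H_s,H)\le\delta_s$ and that all estimates in stage $s$ are accurate. Some $H_*\in\mathcal N_s$ is within $\rho\delta_s$ of $H$. Every test has $|w|\le4\Lambda_1/\delta_s$, so by (16) the amplitudes of $H_*$ and $H$ differ by at most $\mu/8$. Thus $H_*$ passes step 4.

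Any other passing candidate agrees with $H_*$ within $\mu/2$ on every test. By the choice of tests, it is at distance less than $\delta_s/4$ from $H_*$. Hence

$$
\operatorname{dist}(\hat H_{s+1},H)\le\delta_s/4+\rho\delta_s\le\delta_{s+1}.
$$

All stages succeed with probability at least $1-\eta$. In every case, stage $s$ moves the estimate by at most $\delta_s$. If the first failure occurs in stage $s$, the final error is therefore at most $3\delta_s$. Consequently,

$$
\mathbb E[\operatorname{dist}(\hat H,H)^2]\le\delta_S^2+\sum_{s<S}9\delta_s^2\,8^{s-S}\le10\delta_S^2\le\epsilon^2 .
$$

**Cost.** For each possible number of sites, the ball in step 1 has representatives in a set of diameter at most $2\delta_s$, in a normed space of real dimension at most $N^2+N$. A volume bound gives

$$
|\mathcal N_s|\le N(5/\rho)^{N^2+N}\lesssim1 .
$$

By Lemma 7, stage $s$ uses $\lesssim\log(2/\eta)+S-s$ experiments, each of duration $\lesssim1/\delta_s$. The total time is

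$$
\lesssim\sum_{s<S}2^s\bigl(\log(2/\eta)+S-s\bigr)\lesssim\epsilon^{-1}\log(2/\eta).
$$

The number of experiments is $\lesssim S(S+\log(2/\eta))$. Properties 3 and 4 follow from (2) and Lemma 7. ∎

## Appendix D. Learning a large lattice from sparse ports

*Proof of Theorem 2.* Call the components left after deleting the ports *cells*. For a port $p$, let $A_p$ be the set of ports within graph distance $s+1$ of $p$. Let the *cluster* $K_p$ consist of $A_p$ and all cells adjacent to $A_p$.

The cluster lies within distance $2s+1$ of $p$, so it has at most $N_0=(\Delta+1)^{2s+1}$ sites. The restriction of $H$ to $K_p$ belongs to $\mathcal C(N_0,\kappa)$, with port set $A_p$ and with $p$ in the role of site $0$.

**Decoupling.** Color the ports so that two of the same color are at distance greater than $4s+3$. A greedy coloring uses a number of colors bounded in terms of $s$ and $\Delta$. The clusters of one color are disjoint and nonadjacent. Every edge leaving one of them ends at a port outside all of them.

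Following [1, 2], conjugate short intervals of evolution by independent uniformly random phase shifts on these outside ports. The averaged Hamiltonian contains no hopping term that touches them, so it decouples the clusters.

On a subspace of bounded total photon number, which is finite-dimensional, one interval of length $\tau'$ differs from the averaged evolution by $\mathcal O(\tau'^2)$, uniformly in the coefficients. In the ideal experiments the total photon number is Poisson with mean at most $N$. We may therefore truncate it with arbitrarily small error and compare real and ideal evolutions interval by interval on the ideal states. For small enough $\tau'$, the distribution of all outcomes is within $\eta/2$ of the ideal one in total variation. Decreasing $\tau'$ does not change the evolution time.

**Parallel learning.** For each color, run Theorem 1 on all its clusters, with accuracy $\min(\epsilon,\kappa/3)$ and failure probability $\eta/(2N)$. The bounds in Appendix C on the number and duration of experiments in each stage are the same for all clusters. They can therefore follow a common schedule. A cluster that needs a shorter experiment stays in the vacuum until its coherent state is prepared by a displacement of $p$. The total time is $C(s,\Delta,\kappa)\,\epsilon^{-1}\log(N/\eta)$, and all estimates are accurate with probability at least $1-\eta$.

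**Assembly.** Set all estimated couplings of modulus less than $\kappa/2$ to zero. This recovers the graph of each cluster, up to relabeling its hidden sites.

Order the ports, and assign each cell to its first adjacent port. A cell adjacent to $p$ has all its adjacent ports in $A_p$. The cells assigned to $p$ can therefore be recognized in the estimate for $K_p$. From that estimate, keep these cells and their couplings to ports. Also keep $\omega_p$, $\xi_p$, and the couplings from $p$ to later ports.

Each coefficient is now supplied exactly once. The relabelings and phases for different $p$ concern disjoint sets of hidden sites and fix all ports. They combine into a single relabeling and choice of phases, which shows that $\operatorname{dist}(\hat H,H)\le\epsilon$. ∎

## Appendix E. Lower bounds

*Proof of Theorem 3.* Suppose that, for two Hamiltonians, every allowed experiment of duration $t$ produces port states within trace distance $\lambda t$. Coupling the outcomes one experiment at a time bounds the total variation distance of the full records by $\lambda T$. If the Hamiltonians are more than $2\epsilon$ apart, successful learning requires $\lambda T\ge1/3$.

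**Dependence on $\epsilon$.** Take a single site with $\xi_0=1$, and with $\omega_0=0$ or $\omega_0=3\epsilon$. Since $\|n_0|\alpha\rangle\|\le\sqrt2$, Duhamel's formula gives $\lambda=3\sqrt2\,\epsilon$. Hence $T=\Omega(1/\epsilon)$.

**Dependence on $N$.** We use the following theorem of [12]. For every $r$, there are two nonisomorphic vertex-colored graphs with the same number $\mathcal O(r)$ of vertices that satisfy the same sentences of first-order logic with counting quantifiers and $r+1$ variables.

Add to each graph a port, with a color of its own, adjacent to every vertex. This preserves logical equivalence and nonisomorphism. Choose $r=\Omega(N)$ so that there are at most $N$ sites. Let $h_{ij}$, for $i\ne j$, be the adjacency matrix. Set $\xi_i=1$, and let $\omega_i$ be the index of the color of $i$ divided by $N$. This defines $H,H'\in\mathcal C(N,1)$ with $\operatorname{dist}(H,H')\ge1/N$.

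We claim that the two port states coincide for every input with at most $r$ photons. Define the *type* of a tuple of at most $r$ vertices as the set of formulas of this logic that it satisfies. Each type occurs equally often in the two graphs. The type of a tuple $x$ determines the colors of its entries and the equalities among them. Using the spare variable, it also determines how many neighbors $y$ of $x_i$ give the tuple $x[i\leftarrow y]$ any prescribed type.

On symmetric $\ell$-photon wave functions, the Hamiltonian acts as

$$
(H\Psi)(x)=\sum_{i=1}^\ell\sum_yh_{x_iy}\Psi(x[i\leftarrow y])+\sum_{i<j}\mathbf 1_{\{x_i=x_j\}}\Psi(x).
$$

For $\ell\le r$, both $H$ and $n_0$ thus map functions of the type to functions of the type, by the same rule in both graphs. The initial state $\psi_\ell$ is such a function. Its evolved state $\Psi_\ell$ is therefore the same function of the type in both graphs.

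The entries of the port state are linear combinations, with coefficients independent of the graph, of sums

$$
\sum_y\Psi_\ell(0,\dots,0,y)\,\overline{\Psi_{\ell'}(0,\dots,0,y)}
$$

over tuples $y$ of hidden sites of a fixed length. Since the port has a unique color, each summand depends only on the type of $y$. These sums agree in the two graphs, which proves the claim.

Now write $|\alpha\rangle=\chi+\chi^\perp$, where $\chi$ is the component with at most $r$ photons. The Poisson distribution gives

$$
\|\chi^\perp\|^2\le\|n_0\chi^\perp\|^2\le\frac{2}{(r-1)!}.
$$

By the claim, only $|\chi^\perp\rangle\langle\alpha|+|\chi\rangle\langle\chi^\perp|$ contributes to the difference of the port states.

Identify the two vertex sets by any bijection fixing the port. Then $H-H'$ is quadratic and $\|h-h'\|\le N$. Hence the two evolutions of duration $t$, applied to an input vector $\phi$ of the port, differ in norm by at most $Nt\|n_0\phi\|$. Applying this to both factors of each rank-one term bounds the trace distance of the port states by

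$$
\frac{8Nt}{\sqrt{(r-1)!}} .
$$

If $\epsilon\le1/(3N)$, the protocol must distinguish $H$ from $H'$. Therefore $T\ge\sqrt{(r-1)!}/(24N)=N^{\Omega(N)}$. ∎
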